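# Linear RNNs without Negative Eigenvalues: Limits of Modular Counting beyond Fixed Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear recurrent networks such as Mamba and DeltaNet use transition matrices of norm at most one with eigenvalues in $[0,1]$. Sarrof, Veitsman and Hahn [19], and then Grazzi et al. [8], proved that such networks cannot compute parity at fixed precision. Their proofs wait for rounding to freeze the hidden state, and do not apply once the precision grows logarithmically with the input length $T$. This leaves open whether the obstruction belongs to the architecture or to its arithmetic.

We show that it belongs to the architecture, and we determine its size. Consider a network of depth $L$ and width $n$, evaluated exactly, with numbers bounded by $2^p$ and output margin $2^{-p}$. We prove that it can compute parity only up to length $(npL)^{O(L)}$, while length $n^{L-2}$ is attainable. The bound is unconditional, and the transitions need not commute. For the transitions of Mamba, DeltaNet and their variants, it extends to every regular language that is not star-free. The proof shows that on periodic inputs all signals of the network are close to piecewise polynomials with few pieces.

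## 1 Introduction

Linear recurrent neural networks are a leading alternative to attention for modeling long sequences. At each position $s$, a layer reads a vector $x_s$ and updates its state by $h_s=A(x_s)h_{s-1}+b(x_s)$. Such layers are stacked, with position-wise nonlinear maps in between. The *transition* $A(x_s)$ is diagonal in Mamba [9] and in gated linear attention [24]. In DeltaNet and Gated DeltaNet [25, 23] it has the form $\alpha(I-\beta kk^\top)$, with $k$ a unit vector and $\alpha,\beta\in[0,1]$. In all these models it has norm at most one and eigenvalues in $[0,1]$.

A standard test of a sequence model is whether it can track the state of a finite automaton. The simplest instance is *parity*: decide whether a binary word has an even number of ones. One scalar state suffices if the transition $-1$ is available. Sarrof, Veitsman and Hahn [19] proved that nonnegative diagonal transitions do not suffice at fixed precision, and that the regular languages they recognize are exactly the star-free ones. Grazzi et al. [8] extended the impossibility of parity to all transitions with nonnegative eigenvalues. They proposed enlarging the eigenvalue range to $[-1,1]$, a change adopted in later architectures [21].

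These proofs feed the network a long run of one letter and wait until the rounded signals stop changing. With $O(\log T)$ bits on inputs of length $T$, the usual regime in the complexity theory of sequence models [13], that moment need not come. One state can count the ones exactly, and all later layers may then see transitions that keep changing. Both papers note that decoding parity from such a counter appears difficult, but neither proves a lower bound in this regime. Moreover, the fixed-precision theorems depend on the number system, since rounding can itself produce parity [16, 17]. We therefore ask about the function that the network defines over the reals:

> *Can a small linear RNN with nonnegative eigenvalues count modulo two when its width and precision may grow with the input length?*

We show that it cannot. At constant depth, the width or the precision must be polynomial in $T$.

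### 1.1 Main results

Networks have depth $L$, width $n$ and standard activations, and use no positional encoding. Their weights may depend on $T$. The precision parameter $p$ bounds only the magnitude of the numbers, by $2^p$, and the output margin, by $2^{-p}$. We prove the following.

(i) *A depth–size law for parity.* If all transitions have norm at most one and eigenvalues in $[0,1]$, then computing parity up to length $T$ requires $T\le(npL)^{O(L)}$, and $T=n^{L-2}$ is attainable (Theorem 3.1). Well beyond this length, the accuracy on the words $1,11,\dots,1^T$ is at most $\frac12+o(1)$.

(ii) *A dichotomy for regular languages.* For the transitions of Mamba, gated linear attention, DeltaNet, Gated DeltaNet and DeltaProduct with gates in $[0,1]$, the same lower bound holds for every regular language that is not star-free. Star-free languages need only constant size (Theorem 3.2).

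(iii) *The hypotheses are needed.* Result (i) fails without the norm bound, and it fails if the network is given a positional encoding. Result (ii) fails without the dependence on $p$ (Proposition 3.4).

When $L\ge3$, $p\ge\log 2n$ and $p,L\le n^{O(1)}$, result (i) determines the longest achievable length as $n^{\Theta(L)}$. At polylogarithmic width and precision, the optimal depth is $\Theta(\log T/\log\log T)$. To our knowledge, no lower bound for parity was previously known for these architectures at logarithmic precision, even for diagonal transitions. We do not determine the constant in the exponent.

**Techniques.** On a periodic input, we view each signal as a function of the number of repetitions and approximate it by low-degree polynomials on windows of time. This technique of temporal approximation, with errors controlled by Cauchy's estimate, is used by Dagan, Eisen, Erez and Koren [4] to analyze learning in games. There, a small learning rate makes the whole trajectory slow. Here the state may change by a constant factor in one step, and the transitions vary and do not commute. Our main lemma shows that a recurrent layer nevertheless multiplies the number of polynomial pieces by only a polynomial factor. Its proof continues the resolvent of the transition to complex time, and uses it to show that the state has no high frequencies.

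### 1.2 Related work

**Fixed precision and rounding.** Alsmann, Noori and Lange [1] prove that nonnegative diagonal models of fixed precision cannot recognize $(aa)^*$. They also show that logarithmic precision adds counting languages such as $a^jb^jc^j$. Nowak, Cotterell and Boumasmoud [16] obtain parity from a nonnegative recurrence over bounded unsigned integers. Petty, Merrill and Sabharwal [17] obtain $(aa)^*$ from rounding in a Gated DeltaNet. They also recognize $(abab)^*$ exactly with nonnegative eigenvalues, using transitions that Gated DeltaNet cannot express. Strictly stable updates subject to per-step errors are studied in [26]. Our bounds allow the eigenvalue $1$ and need no noise.

**Circuit complexity.** Linear RNNs have been placed in parallel complexity classes such as $\mathsf{TC}^0$ [13, 14]. These classes contain parity, so the inclusions do not address our question.

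**Depth and oscillation.** Telgarsky [22] separates deep from shallow feedforward networks by counting polynomial pieces. We use his sawtooth construction for the positive part of (i), and our lower bound extends the counting argument to recurrent layers.

**Resolvents.** The resolvent condition below is that of Ritt [18], restricted to the unit circle. For contractions with spectrum in $[0,1]$ it follows from an estimate of Davies and Simon [5]. For products of projections it goes back to Delyon and Delyon [6]; see also [2]. Step 3 of Lemma 4.3 uses a discrete form of the truncated expansions of adiabatic theory [15].

## 2 Problem setting

**Networks.** A network of width $n\ge2$ and depth $L\ge1$ maps a nonempty word $a_1\cdots a_N$ to signals $x^l_s\in\mathbb R^n$, for $0\le l\le L$ and $1\le s\le N$. The signal $x^0_s$ is an embedding of the letter $a_s$. Each layer is of one of two types.

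- *Feedforward:* $x^l_s(i)=\sigma_i(Q_i(x^{l-1}_s))$, where $Q_i$ is a polynomial of degree at most two and $\sigma_i$ is an activation.
- *Recurrent:* $x^l_s=A(x^{l-1}_s)\,x^l_{s-1}+b(x^{l-1}_s)$, where $A$ and $b$ are affine maps and $x^l_0$ is a fixed initial state.

The output is $F(a_1\cdots a_N)=x^L_N(1)$. Quadratic neurons express gating and normalization. A zero block of $A$ carries a residual stream, and a shift matrix expresses a short convolution. After its state is vectorized, one block of any architecture named above is thus $O(1)$ layers, of width polynomial in its dimensions.

**Precision.** Let $p\ge1$. An activation $\sigma:\mathbb R\to\mathbb R$ is *admissible* if it is $4^p$-Lipschitz and has the following property for every integer $D\ge p$. The interval $[-2^D,2^D]$ is a union of at most $C_0D$ closed intervals, on each of which $\sigma$ is within $2^{-D}$ of a polynomial of degree at most $C_0D$.

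Here $C_0$ is a fixed, sufficiently large integer. The identity, ReLU, sigmoid, tanh, softplus, SiLU and GELU are admissible. So are $e^{\min(x,p)}$ and the functions $\ln y$, $1/y$ and $y^{\pm1/2}$ of $y=\max(x,2^{-p})$ (Lemma A.3).

A network has *precision $p$* on a set of words if its activations are admissible, and all its parameters and all its signals on these words have entries of absolute value at most $2^p$. It classifies a word *correctly* if $F\ge2^{-p}$ when the word is in the target language, and $F\le-2^{-p}$ when it is not. Arithmetic is exact. Implementations whose answers are created by rounding are outside the model, as they must be by [16, 17].

**Transitions.** The following conditions refer to the matrices $A(x_s^{l-1})$ that occur on the words considered. A network is *nonnegative* if all of them have operator norm at most one and spectrum in $[0,1]$. It is *structured* if each recurrent layer satisfies one of two conditions:

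- all its transitions are upper triangular, with norm at most one and nonnegative diagonal;
- all its transitions are products of at most $n$ symmetric matrices with spectrum in $[0,1]$.

Mamba, gated linear attention, DeltaNet and Gated DeltaNet are both nonnegative and structured. DeltaProduct [21] with gates in $[0,1]$ is structured.

**Notation.** We write $\log$ for $\log_2$, and $\|\cdot\|$ for Euclidean and operator norms. For $K\ge1$, a square matrix $A$ is *$K$-Ritt* if
$$\|(z-A)^{-1}\|\le\frac K{|z-1|}\qquad\text{for all }z\in\mathbb C\text{ with }|z|=1,\ z\ne1 .$$

## 3 Technical overview

We now give the formal statements and describe the ideas behind them.

### 3.1 Parity and regular languages

**Theorem 3.1 (Parity).** *There is an absolute constant $C$ such that, for $T\ge2$, a nonnegative network of precision $p$ on the words $1,11,\dots,1^T$ classifies the parity of at most*
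$$T/2+(npL\log T)^{CL}$$
*of them correctly. If it is correct on all of them, then $T\le(npL)^{CL}$.*

*Conversely, for all $n\ge2$ and $L\ge3$, some nonnegative network with diagonal transitions and $p=\log2n$ computes parity on all words of length at most $n^{L-2}$.*

**Theorem 3.2 (Regular languages).** *Let $\mathcal L$ be a regular language. If $\mathcal L$ is star-free, one structured network of constant precision is correct on all nonempty words. Otherwise there is $C=C(\mathcal L)$ such that every structured network that has precision $p$ and is correct on all nonempty words of length at most $T$ satisfies $T\le(npL)^{CL}$.*

The first assertion of Theorem 3.2 is known [19, 1], and we include it to complete the dichotomy.

### 3.2 Periodic inputs give piecewise polynomial outputs

Both lower bounds follow from one approximation theorem, because a polynomial of low degree has few sign changes.

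**Theorem 3.3 (Piecewise polynomial approximation).** *Let $u,v,w$ be words with $v,w$ nonempty, and let $T\ge2$. Consider a network of precision $p$ on $uv^T$ and on $uv^tw$ for $0\le t<T$. Suppose that in every recurrent layer, the product of the transitions along each copy of $v$ in $uv^T$ is $K$-Ritt. Put*
$$N=(KnpL\log T)^{CL},$$
*where $C$ is a constant depending only on $|v|$ and $|w|$. Then $\{0,\dots,T-1\}$ splits into at most $N$ intervals, on each of which $t\mapsto F(uv^tw)$ is within $2^{-p-1}$ of a polynomial of degree at most $N$.*

The proof is by induction over the layers. The difficult case is a recurrence $h_{t+1}=A_th_t+b_t$ whose coefficients are nearly polynomial in $t$.

**Why freezing the transition is not enough.** Suppose that $A_t$ varies on a time scale $T$. Replacing it by a constant on a window of length $r$ causes an error of about $r/T$ per step. The eigenvalue $1$ is allowed, so these errors can add up to $r^2/T$. The window would then shrink from $T$ to $\sqrt T$ in each layer, which could at best force depth $\log\log T$.

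**The resolvent is analytic in time.** When $A_t$ is a polynomial in $t$, the resolvent $(z-A_t)^{-1}$ is a rational function of $t$ of low degree. It is bounded at integer times by the Ritt condition. Away from its few poles, it is therefore bounded on a large complex disk. A small net of values of $z$ controls all the others.

**The state has no high frequencies.** On such a disk we approximately solve the adjoint recurrence. This writes a windowed Fourier transform of $h_t$ as a telescoping sum, for all frequencies that are not very close to zero. The remaining low frequencies form an entire function, which we replace by its Taylor polynomial.

### 3.3 The role of the hypotheses

**Proposition 3.4.** *For every $T\ge2$, networks of constant depth can do each of the following on all nonempty words of length at most $T$.*

*(a) Compute parity with width $3$ and $p=O(\log T)$, using transitions with spectrum in $\{0,1\}$ but large norm.*

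*(b) Recognize the non-star-free language $(abcabc)^*$ with constant width and $p=O(T)$, using structured transitions.*

*(c) Compute parity with $n,p=O(\log T)$, using diagonal transitions with entries in $\{0,1\}$, if the embedding also contains the binary digits of the position.*

Part (a) shows that the eigenvalue criterion of [8] does not by itself survive at logarithmic precision. Part (c) shows that what nonnegative networks lack is a clock. We do not know whether the dependence on $p$ is also needed in Theorem 3.1.

## 4 Proof of the piecewise polynomial approximation theorem

Throughout this section, $M\ge8$, the integer $D$ and the error $\varepsilon$ satisfy
$$\max\{T,K,4^p\}\le M\le2^D,\qquad 2^{-D}\le\varepsilon\le M^{-3}.\tag{1}$$
We write $I$ for an interval of integers in $\{0,\dots,T-1\}$. A sequence of vectors is *$\varepsilon$-polynomial on $I$* if, at every $t\in I$, it is within Euclidean distance $\varepsilon$ of one real polynomial of degree at most $D$. In this definition a matrix is treated as the vector of its entries.

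We use two classical facts, stated in Lemma A.1. A polynomial that is bounded at the integers of a long interval is bounded on a complex disk. A function that is holomorphic and bounded on a disk is close to its Taylor polynomial on the disk of half the radius.

### 4.1 From windows to pieces

**Lemma 4.1.** *Let $\Gamma$ be an integer, and let $E\subset\mathbb R$ have at most $\Gamma$ points, including the endpoints of $I$. Put $d(c)=\operatorname{dist}(c,E)$. Suppose that for every $c\in I$, a sequence is $\varepsilon'$-polynomial on the integers $t$ with $|t-c|\le d(c)/\Gamma$. Then $I$ splits into at most $6\Gamma^2D$ intervals on which it is $\varepsilon'$-polynomial.*

*Proof.* At most $2\Gamma$ integers have $d(c)<1$, and we make them singletons. Group the other integers of $I$ by their nearest point of $E$ (breaking ties to the left), by the side on which it lies, and by the $i\in\{0,\dots,D\}$ with $2^i\le d(c)<2^{i+1}$. This gives at most $2\Gamma(D+1)$ intervals.

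A group with index $i$ has diameter less than $2^i$. Cut it into at most $\Gamma$ intervals of diameter at most $2^i/\Gamma$. Each of these lies in the window around any of its points. ∎

### 4.2 Position-wise maps

**Lemma 4.2.** *For every $q$ there is $C_q$ such that the following holds when $D\ge C_q\log M$. Let $x_t\in\mathbb R^a$ be $\varepsilon$-polynomial on $I$, and let $y_t(i)=\sigma_i(Q_i(x_t))$ for $i\le m$. Here each $\sigma_i$ is admissible, and each $Q_i$ has degree at most $q$ and coefficients of absolute value at most $M$. Suppose that $a,m,\|x_t\|,\|y_t\|\le M$. Then $I$ splits into at most $(mD)^{C_q}$ intervals on which $y$ is $M^{C_q}\varepsilon$-polynomial.*

*Proof.* Constants $C$ in this proof depend only on $q$. Let $\hat x$ be the polynomial approximating $x$, and put $P_i=Q_i\circ\hat x$, which has degree at most $qD$. On the ball of radius $2M$, both $Q_i$ and its gradient are bounded by $M^C$. Hence, for $t\in I$,
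$$|P_i(t)-Q_i(x_t)|\le M^C\varepsilon,\qquad|P_i(t)|\le M^C\le2^D .$$

Admissibility provides at most $C_0D$ intervals for each $\sigma_i$. Let $E$ consist of the endpoints of $I$ and the real points at which some nonconstant $P_i$ equals an endpoint of one of the intervals for $\sigma_i$. Then $|E|\le CmD^2$. Put $k=C_0qD^2$ and $\Gamma=\max\{|E|,2k^2\}$.

Fix $c\in I$ and let $d=\operatorname{dist}(c,E)$. If $d<2k^2$, the window of radius $d/\Gamma$ contains only the integer $c$, and there is nothing to prove.

Otherwise, each $P_i$ maps $[c-d,c+d]$ into a single interval for $\sigma_i$. Compose $P_i$ with the polynomial that approximates $\sigma_i$ there. Since $\sigma_i$ is $M$-Lipschitz, the result is within $M^C\varepsilon$ of $y_t(i)$ at the integers of $[c-d,c+d]$. In particular it is bounded there by $M^C$, and its degree is at most $k$.

By Lemma A.1(a), this polynomial is bounded by $6M^C$ on the complex disk of radius $d/k$ about $c$. By Lemma A.1(b), truncating it to degree $D$ changes it by at most $6M^C2^{-D}$ within distance $d/(2k)$ of $c$. Since $d/(2k)\ge d/\Gamma$ and $2^{-D}\le\varepsilon$, Lemma 4.1 completes the proof. ∎

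### 4.3 Recurrences

**Lemma 4.3.** *Let $h_t\in\mathbb R^n$ satisfy $h_{t+1}=A_th_t+b_t$ for $t\in I$. Suppose that every $A_t$ is $K$-Ritt, that $\|h_t\|,\|b_t\|\le M$, and that the pair $(A_t,b_t)$ is $\varepsilon$-polynomial on $I$. Then $I$ splits into at most $(nKD)^C$ intervals on which $h$ is $M^6\varepsilon$-polynomial, where $C$ is an absolute constant.*

*Proof. Step 1: a homogeneous recurrence.* Put
$$y_t=\begin{pmatrix}h_t\\M^2\end{pmatrix},\qquad B_t=\begin{pmatrix}A_t&b_t/M^2\\0&1\end{pmatrix},\qquad Z=\{z:|z|=1,\ |z-1|\ge1/M\}.$$
Then $y_{t+1}=B_ty_t$ and $\|y_t\|\le2M^2$. The nonzero blocks of $(z-B_t)^{-1}$ are
$$(z-A_t)^{-1},\qquad\frac{(z-A_t)^{-1}b_t}{M^2(z-1)},\qquad\frac1{z-1}.$$
For $z\in Z$, each has norm at most $K/|z-1|$, so $\|(z-B_t)^{-1}\|\le3K/|z-1|$.

Let $\hat B$ be a matrix polynomial of degree at most $D$ with $\|B_t-\hat B(t)\|\le\varepsilon$ on $I$. For complex $\tau$, put $R_z(\tau)=(z-\hat B(\tau))^{-1}$. By (1) we have $3KM\varepsilon\le\frac12$, so a Neumann series gives
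$$\|R_z(t)\|\le\frac{6K}{|z-1|}\qquad(t\in I,\ z\in Z).\tag{2}$$

*Step 2: the resolvent on a complex disk.* Choose $Z_0\subset Z$ so that every $z\in Z$ has some $z_0\in Z_0$ with
$$|z-z_0|\le\frac{|z_0-1|}{288K}.\tag{3}$$
The points $e^{\pm i\theta}$, with $\theta$ in a geometric progression of ratio $1+1/(600K)$, give such a set of size $O(K\log M)=O(KD)$.

Let $k=(n+1)D$. For $z\in Z_0$, the polynomial $\chi_z(\tau)=\det(z-\hat B(\tau))$ has degree at most $k$, and it is nonzero by (2). Let $E$ consist of the endpoints of $I$ and the real parts of the zeros of all these polynomials. Then $|E|=O(KDk)$. Let $\Gamma$ be the least integer that is at least $|E|$ and at least $76800\,KDk^3$.

We verify the hypothesis of Lemma 4.1. Fix $c\in I$ and let $d=\operatorname{dist}(c,E)$. We may assume $d\ge\Gamma$, since otherwise the window contains one integer.

Let $z\in Z_0$. Every zero of $\chi_z$ is at distance at least $d$ from $c$. Factoring $\chi_z$ therefore gives
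$$\frac12\le\Big(1-\frac1{2k}\Big)^k\le\frac{|\chi_z(\tau)|}{|\chi_z(c)|}\le\Big(1+\frac1{2k}\Big)^k\le2\qquad\Big(|\tau-c|\le\frac d{2k}\Big).$$
The adjugate $\chi_zR_z$ is a matrix polynomial of degree at most $k$. By (2), its norm is at most $12K|\chi_z(c)|/|z-1|$ at the integers within distance $d/(2k)$ of $c$.

Since $d/(2k)\ge2k^2$, Lemma A.1(a) bounds the adjugate by six times this amount on the disk about $c$ of radius
$$\rho=d/(2k^2).$$
Dividing by $\chi_z$ gives $\|R_z(\tau)\|\le144K/|z-1|$ on that disk. A second Neumann series, using (3), extends the bound from $Z_0$ to $Z$:
$$\|R_z(\tau)\|\le\frac{300K}{|z-1|}\qquad(|\tau-c|\le\rho,\ z\in Z).\tag{4}$$

*Step 3: high frequencies are negligible.* Set
$$W=\frac\rho{8k},\qquad\delta=\frac WD,\qquad\omega=\frac{1200K}\delta,\qquad H=\lfloor\rho/2\rfloor .$$
From $\Gamma\le d\le M$ we get $2\le\delta\le M$, $1/M\le\omega\le\frac14$ and $1/(4\omega)\ge d/\Gamma$. All integers within distance $H+1$ of $c$ lie in $I$. Define a Gaussian window and the windowed transform
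$$g(\tau)=e^{-(\tau-c)^2/W^2},\qquad S(z)=\sum_{t=c-H}^{c+H}g(t)z^{-t}y_t .$$
We claim that
$$\|S(z)\|\le M^5\varepsilon\qquad(|z|=1,\ |z-1|\ge\omega).\tag{5}$$

Fix such a $z$. By (4), $\|R_z\|\le\delta/4$ on the disk $|\tau-c|\le\rho$. Write $\nabla U(\tau)=U(\tau)-U(\tau-1)$, and define the matrix functions
$$U_0=gR_z,\qquad U_{i+1}=z(\nabla U_i)R_z,\qquad U=\sum_{i=0}^{D-1}U_i .$$

Let $t$ be an integer with $|t-c|\le H+1$. The disk of radius $W$ about $t$ lies in the disk of radius $\rho$ about $c$. Let $G(t)$ be the maximum of $|g|$ on the smaller disk. Always $G(t)\le e$. If $|t-c|\ge H$, then $|\operatorname{Re}\tau-c|\ge2kW$ on that disk, so $G(t)\le e^{1-4k^2}\le2^{-D}$.

We show by induction on $i<D$ that $U_i$ is holomorphic on $|\tau-t|\le W-i\delta$, with norm at most $2^{-i}G(t)\delta/4$. This is clear for $i=0$. Suppose it holds for $i$, and let $|\tau-t|\le W-(i+1)\delta$. Every point of the segment $[\tau-1,\tau]$ is the center of a disk of radius $\delta/2$ on which the bound for $U_i$ holds. Cauchy's estimate for the derivative gives
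$$\|\nabla U_i(\tau)\|\le2^{-(i+1)}G(t).$$
Multiplying by $zR_z$ proves the bound for $i+1$. Summing these bounds at $\tau=t$, and using the last display with $i=D-1$, we obtain
$$\|U(t)\|\le M\,G(t),\qquad\|\nabla U_{D-1}(t)\|\le2^{-D}G(t).\tag{6}$$

By construction, $U_0(z-\hat B)=g\,\mathrm{Id}$ and $U_{i+1}(z-\hat B)=z\nabla U_i$. Adding these identities gives
$$g(t)\,\mathrm{Id}=zU(t-1)-U(t)\hat B(t)+z\nabla U_{D-1}(t).$$
Apply both sides to $z^{-t}y_t$ and use $B_ty_t=y_{t+1}$:
$$\begin{aligned}g(t)z^{-t}y_t={}&\big[z^{-(t-1)}U(t-1)y_t-z^{-t}U(t)y_{t+1}\big]\\&+z^{-t}\big[U(t)(B_t-\hat B(t))+z\nabla U_{D-1}(t)\big]y_t .\end{aligned}$$
Now sum over $|t-c|\le H$, which is at most $M$ terms. The first bracket telescopes, leaving only $U(c-H-1)$ and $U(c+H)$. By (6),
$$\|S(z)\|\le2\cdot M2^{-D}\cdot2M^2+M\big(eM\varepsilon+e2^{-D}\big)2M^2\le M^5\varepsilon,$$
which proves (5).

*Step 4: the polynomial.* For $|t-c|\le H$, Fourier inversion gives
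$$y_t=\frac1{2\pi g(t)}\int_{-\pi}^{\pi}S(e^{i\theta})e^{i\theta t}\,d\theta .$$
Keep only the low frequencies, and define the entire function
$$f(\tau)=\frac1{2\pi g(\tau)}\int_{-2\omega}^{2\omega}S(e^{i\theta})e^{i\theta\tau}\,d\theta .$$
Consider the disk $|\tau-c|\le1/(2\omega)$, whose radius is at most $W$. On it we have $|1/g|\le e$, and $|e^{i\theta\tau}|\le e$ for $|\theta|\le2\omega$. Since $\|S\|\le2M^3$ on the unit circle, $\|f\|\le2e^2M^3$ on this disk.

For $2\omega\le|\theta|\le\pi$ we have $|e^{i\theta}-1|\ge\omega$. So (5) gives $\|y_t-f(t)\|\le eM^5\varepsilon$ at the integers of the disk.

By Lemma A.1(b), the real part of the degree-$D$ Taylor polynomial of $f$ approximates $y_t$ within
$$eM^5\varepsilon+2e^2M^32^{-D}\le M^6\varepsilon$$
for $|t-c|\le1/(4\omega)$. This range contains the window of radius $d/\Gamma$. Lemma 4.1 now applies, with $\Gamma=O(Kn^3D^4)$. ∎

### 4.4 Completion of the proof

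*Proof of Theorem 3.3.* Constants in this proof depend only on $|v|$ and $|w|$. For $0\le t<T$, let $X^l_t$ list the signals of layer $l$ at the positions of the last copy of $v$ in $uv^{t+1}$, and at the positions of $w$ in $uv^tw$. Then $X^0_t$ does not depend on $t$, and $F(uv^tw)$ is a coordinate of $X^L_t$.

If layer $l$ is feedforward, $X^l_t$ is obtained from $X^{l-1}_t$ by a map of the form in Lemma 4.2. If it is recurrent, let $h_t$ be its state after reading $uv^t$. Composing the updates along one copy of $v$ gives $h_{t+1}=A_th_t+b_t$. We pass from $X^{l-1}$ to $X^l$ in three stages.

1. The pair $(A_t,b_t)$ is a fixed polynomial function of $X^{l-1}_t$, of degree at most $|v|$. Lemma 4.2 applies, with identity activations.
2. Each $A_t$ is $K$-Ritt by assumption, so Lemma 4.3 applies to $h_t$.
3. The vector $X^l_t$ is a fixed polynomial function of $(h_t,X^{l-1}_t)$, of degree at most $|v|+|w|$. Lemma 4.2 applies again.

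Take $M=(2^pnKT)^{C_1}$, with $C_1$ large enough that $M$ bounds $4^p$ and all the dimensions, coefficients and norms involved. All dimensions are $O(n^2)$. Hence there is $C_2$, which we take at least as large as the constants $C_q$ used, with the following property. Each stage, applied on every current piece, multiplies the number of pieces by at most $(nKD)^{C_2}$ and the error by at most $M^{C_2}$.

We start with one piece and error $2^{-D}$, and there are at most $3L$ stages. Choose
$$D=\lceil(3C_2L+3)\log M\rceil .$$
The error then never exceeds $M^{-3}\le2^{-p-1}$, so (1) holds throughout. We end with at most $(nKD)^{3C_2L}$ pieces. Since $D=O(L(p+\log(nKT)))$, both this number and the degree $D$ are at most $(KnpL\log T)^{CL}$. ∎

## 5 Proof of the bounds for parity and regular languages

### 5.1 Proof of Theorem 3.1

*The lower bound.* By Lemma A.2(a), every transition is $4n$-Ritt. Apply Theorem 3.3 with $u$ empty and $v=w=1$. It gives at most $N=(npL\log T)^{O(L)}$ pieces, each of degree at most $N$.

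Group the words into pairs $(1^{2i-1},1^{2i})$. Suppose that both words of a pair are classified correctly and belong to the same piece. The polynomial of that piece then has opposite signs at the two integers, so it has a zero between them. There are at most $N^2$ such pairs, and at most $N$ pairs meet two pieces. The number of correct words is therefore at most $T/2+N^2+N+1$, which gives the first claim.

If all words are correct, it follows that $T\le(npL\log T)^{aL}$ for an absolute constant $a$. The inequality $\log x\le x$ gives $\log T\le2aL\,T^{1/(2aL)}$. Substituting this,
$$T\le(2anpL^2)^{2aL}\le(npL)^{CL}.\tag{7}$$

*The construction.* Let $T=n^{L-2}$. The first layer, with the identity transition, computes $y=c/T\in[0,1]$, where $c$ is the number of ones read. On $[0,1]$ we have
$$\operatorname{dist}(ny,2\mathbb Z)=\operatorname{ReLU}(ny)+2\sum_{i=1}^{n-1}(-1)^i\operatorname{ReLU}(ny-i).$$
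The next $L-2$ layers iterate this sawtooth map, as in [22], with each linear combination absorbed into the following layer. The result is $\operatorname{dist}(n^{L-2}y,2\mathbb Z)=c\bmod2$. The last layer outputs $1-2(c\bmod2)$. All parameters and signals have absolute value at most $2n$. ∎

*Remark.* Lemma A.2(a) also covers transitions of norm at most one with spectrum in $[-1+\gamma,1]$, for $0<\gamma\le1$. It gives $K\le6n/\gamma$, and the same proof yields $T\le(npL/\gamma)^{CL}$. At constant depth and polylogarithmic width and precision, real eigenvalues must therefore come within $T^{-\Omega(1)}$ of $-1$.

### 5.2 Proof of Theorem 3.2

*Languages that are not star-free.* Write $x\equiv y$ if $uxw\in\mathcal L\Leftrightarrow uyw\in\mathcal L$ for all words $u,w$. Schützenberger's theorem [20] states that a regular language is star-free if and only if, for every word $v$, there is $j$ with $v^j\equiv v^{j+1}$. So some nonempty $v$ satisfies $v^j\not\equiv v^{j+1}$ for all $j$.

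The congruence $\equiv$ has finitely many classes, so $v^{j+r}\equiv v^j$ for some $j\ge1$ and $r\ge2$. Choose $u,w'$ such that exactly one of $uv^jw'$ and $uv^{j+1}w'$ is in $\mathcal L$, and put $w=v^jw'$. For every multiple $t$ of $r$, exactly one of $uv^tw$ and $uv^{t+1}w$ is in $\mathcal L$.

In a triangular layer, the product of the transitions along $v$ has norm at most one and spectrum in $[0,1]$. In any other recurrent layer, it is a product of at most $n|v|$ symmetric matrices with spectrum in $[0,1]$. By Lemma A.2, it is $4n|v|$-Ritt in both cases.

Let $T'=\lfloor(T-|u|-|w|)/|v|\rfloor$. If $T'<2$, then $T$ is bounded by a constant and we are done. Otherwise apply Theorem 3.3 with $T'$ in place of $T$. Counting zeros as in Section 5.1 gives $T'/r-1\le N^2+N$. Hence $T\le(npL\log T)^{aL}$ for some $a=a(\mathcal L)$, and the computation in (7) removes the logarithm.

*Star-free languages.* We follow [1]. By the theorems of McNaughton and Papert [12] and Kamp [10], membership of a nonempty word in a star-free language is the truth value, at its last position, of a past temporal formula. Such a formula is built from letter tests, Boolean connectives, and the operators "yesterday" and "since".

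Store the truth value of each subformula in one coordinate. Negation and conjunction are quadratic neurons. "Yesterday" uses the transition $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. The formula "$\varphi$ since $\psi$" is the recurrence $h_s=\varphi_s(1-\psi_s)h_{s-1}+\psi_s$, whose gate lies in $\{0,1\}$. A last layer maps the truth value to $\pm1$. ∎

## 6 Proof that the hypotheses are needed

We prove the three parts of Proposition 3.4.

**(a) Transitions of large norm.** For an integer $c$, let
$$J(c)=\begin{pmatrix}-c&1\\-c^2&c\end{pmatrix}.\qquad\text{Then}\qquad J(c)^2=0,\qquad J(c)\begin{pmatrix}1\\c-1\end{pmatrix}=-\begin{pmatrix}1\\c\end{pmatrix}.$$
The first layer carries the letter $a_s$ and computes the number $c_s$ of ones so far. Two feedforward layers compute $(a_s,a_sc_s,a_sc_s^2)$. The last layer starts from $(1,0)^\top$ and uses the transition $(1-a_s)\mathrm{Id}+a_sJ(c_s)$. By induction, its state is $(-1)^{c_s}(1,c_s)^\top$. All numbers have absolute value at most $T^2$.

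**(b) An exponentially small margin.** Let the letters $a,b,c$ act on $\mathbb R^2$ by the orthogonal projections onto the lines at angles $60^\circ,120^\circ,180^\circ$. These are DeltaNet transitions. Starting from $(1,0)$, the state after $(abc)^j$ is $h=((-1/8)^j,0)$.

The language $(abc)^*$ is star-free, so a constant number of further layers compute its indicator $\varphi$. The output $\varphi h(1)-(1-\varphi)$ has the correct sign, with margin at least $2^{-T}$.

**(c) A positional encoding.** Number the positions $s=0,\dots,T-1$. For $1\le k\le\lceil\log T\rceil$, cut them into blocks of length $2^k$, and let $i_k=\lfloor s/2^k\rfloor$ be the index of the current block. For each $k$ and each residue $r$ modulo $4$, keep two registers, both initially zero.

- The register $N_{k,r}$ is reset at the start of every block with $i_k\equiv r$. It counts the ones in that block, and then holds its value.
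- The register $P_{k,r}$ is reset at the start of every block with $i_k\equiv r+1$. During that block it adds $(s\bmod2)\cdot\mathbf 1[N_{k,r}=s\bmod2^k]$, and then it holds its value.

A count below $2^k$ is matched exactly once, at a position of the same parity. The count $2^k$ is even and is never matched. So while $i_k\equiv r+2$ or $r+3$, the register $P_{k,r}$ holds the parity of the latest block with index congruent to $r$.

Put $s_k=2^k\max\{i_k-1,0\}$. The interval $[s_{k+1},s_k)$ consists of block $i_k-2$, together with block $i_k-3$ when $i_k$ is odd. Blocks of negative index are omitted, and the corresponding registers are still zero. The interval $[s_1,s]$ consists of block $i_1-1$ and the part of block $i_1$ read so far. These intervals partition $[0,s]$. The number of ones therefore has the same parity as
$$N_{1,i_1}+N_{1,i_1-1}+\sum_k\big(P_{k,i_k-2}+(i_k\bmod2)\,P_{k,i_k-3}\big),$$
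with second indices taken modulo $4$. This integer is $O(\log T)$, so one sawtooth of width $O(\log T)$ computes its parity.

The quantities $s\bmod2^k$ and $i_k\bmod4$ are linear in the digits of $s$. For an integer $x$ we have $\mathbf 1[x=0]=\operatorname{ReLU}(1-x^2)$. Hence all gates, increments and selections take constant depth, in parallel over $k$ and $r$. All numbers are polynomially bounded in $T$. ∎

## Appendix A. Elementary lemmas on polynomials and resolvents

**Lemma A.1.** *Let $f$ take values in a finite-dimensional complex normed space.*

*(a) Let $f$ be a polynomial of degree at most $k$, where $k\ge1$, and let $r\ge2k^2$. If $\|f\|\le B$ at the integers of $[c-r,c+r]$, then $\|f(\tau)\|\le6B$ for all complex $\tau$ with $|\tau-c|\le r/k$.*

*(b) Let $f$ be holomorphic with $\|f\|\le B$ on $|\tau-c|\le r$. Then its Taylor polynomial of degree $D$ at $c$ has error at most $B2^{-D}$ on $|\tau-c|\le r/2$.*

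*Proof.* (a) Let $B'$ be the maximum of $\|f\|$ on the real interval. Markov's inequality [3] gives $\|f'\|\le k^2B'/r\le B'/2$ there. Every point of the interval is within distance one of an integer in it, so $B'\le2B$. This step is due to Ehlich and Zeller [7].

Bernstein's lemma [11] states that a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $R^k$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $R$. The ellipse with minor semi-axis $1/k$ contains the disk of radius $1/k$ about $0$, and has $R\le e^{1/k}$. Rescaling gives the bound $eB'\le6B$. Both classical inequalities extend to vector values by applying linear functionals.

(b) By Cauchy's estimate, the $i$-th Taylor term has norm at most $B2^{-i}$ on the smaller disk. Sum over $i>D$. ∎

**Lemma A.2** (cf. [5, 6]). *Let $A$ be an $n\times n$ matrix.*

*(a) If $\|A\|\le1$ and every eigenvalue satisfies $|1-\lambda|\le\kappa(1-|\lambda|)$, then $A$ is $2(1+\kappa)n$-Ritt. For spectrum in $[0,1]$ one can take $\kappa=1$.*

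*(b) If $A=P_m\cdots P_1$, with each $P_j$ symmetric with spectrum in $[0,1]$, then $A$ is $(2m+1)$-Ritt.*

*Proof.* Fix $z\ne1$ with $|z|=1$.

(a) Since $|z-\lambda|\ge1-|\lambda|$, every eigenvalue satisfies $|z-1|\le(1+\kappa)|z-\lambda|$. Put $B=A/z$ and $R=(\mathrm{Id}-B)^{-1}$. In a suitable orthonormal basis $R$ is upper triangular, with $|R_{ii}|\le(1+\kappa)/|z-1|$.

The matrix $R+R^*=R(2\,\mathrm{Id}-B-B^*)R^*$ is positive semidefinite, because $\|B\|\le1$. For $i<j$ its $(i,j)$ entry is $R_{ij}$, so $|R_{ij}|^2\le4|R_{ii}||R_{jj}|$. All entries of $R$ thus have modulus at most $2(1+\kappa)/|z-1|$. The norm $\|(z-A)^{-1}\|=\|R\|$ is at most $n$ times this.

(b) Let $v\in\mathbb C^n$ be a unit vector. Put $v_0=v$, $v_j=P_jv_{j-1}$ and $d_j=v_{j-1}-v_j$. From $(\mathrm{Id}-P_j)^2\preceq\mathrm{Id}-P_j\preceq\mathrm{Id}-P_j^2$ we get
$$\|d_j\|^2\le\langle d_j,v_{j-1}\rangle\le\|v_{j-1}\|^2-\|v_j\|^2 .$$
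Let $\mu=\langle Av,v\rangle$. Then $1-\mu=\sum_j\langle d_j,v_{j-1}\rangle+\sum_{i<j}\langle d_j,d_i\rangle$, so
$$|1-\mu|\le m(1-\|Av\|^2)\le2m(1-|\mu|)\le2m|z-\mu| .$$
Hence $|z-1|\le(2m+1)|z-\mu|\le(2m+1)\|(z-A)v\|$. ∎

**Lemma A.3.** *The activations listed in Section 2 are admissible.*

*Proof.* Each is $4^p$-Lipschitz, so it is within $2^{-D}$ of a constant on $|x|\le2^{-3D}$. Cover the rest of $[-2^D,2^D]$ by $O(D)$ intervals $|x-x_0|\le|x_0|/4$, and split these at the clipping point if there is one.

On each resulting interval, the activation agrees with a function that is holomorphic and bounded by $2^{O(D)}$ on $|\zeta-x_0|\le|x_0|/2$. Indeed, these disks lie in the double sector $|\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|$, where $1+e^{\pm\zeta}$ is bounded away from zero and the error function is bounded. The exponential is needed only for $x_0\le4p/3$, and the logarithm and powers only for $x_0>0$. Lemma A.1(b), with degree $O(D)$, gives error at most $2^{-D}$. ∎
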